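# Towards Identification of NIN-AND Tree Causal Models from Anonymous Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-impeding noisy-AND (NIN-AND) tree and one probability per cause encode a conditional probability table (CPT) in a Bayes net (BN). Known methods to identify the tree rely on knowing which causes are active. We ask what can be identified when only their number is known. The *count profile* of a model with $n$ binary causes lists, for each $k$, the exact probability of the effect when $k$ uniformly chosen causes are active. Suppose that each single-cause probability is the midpoint of one of $m$ equal bins of $[0,1]$, where $m$ is even. We show that these $n$ numbers then determine the model, up to renaming of causes, among all models with rational probabilities, and we recover it in polynomial time. Without the midpoint condition, the profile can fail to determine the tree. However, profiles under $n+1$ common additive shifts of the single-cause probabilities always determine the unlabeled tree, and almost always the probabilities. If common scalings are applied as well, they always determine both.

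## 1 Introduction

The CPT of an effect with $n$ causes has a size exponential in $n$. Noisy-OR [7] specifies it by $n$ parameters, provided that all causes reinforce each other. The NIN-AND tree [11] also admits undermining, at the price of a tree topology that must be acquired.

Xiang, Li and Zhu [12] enumerated the unlabeled topologies, and verified for $n\le 10$ that pairwise causal interactions differentiate them. This holds for every $n$ [13], as also follows from uniqueness of the tree representation of a cograph [2]. Such identification uses statements about named causes. The verification in [12], however, begins with two tests in which no cause is named. One counts the reinforcing pairs. The other compares sorted lists of the numbers of reinforcing partners. The two tests separate most pairs of trees in that computation, but not all.

We observe that both tests are low-order terms of a single observable quantity: the probability of the effect given the *number* of active causes. We then ask whether this quantity identifies the model. To our knowledge, the question has not been studied. Assuming exact probabilities, we answer it for every $n$.

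- If single-cause probabilities lie on a midpoint scale with an even number of bins, such as $0.05, 0.15,\dots,0.95$, the answer is yes among models with rational probabilities. The model is recovered in polynomial time (Theorems 1 and 2).
- For unrestricted probabilities, the answer is no, already for four causes (Proposition 5).
- If all single-cause probabilities can be shifted by a common amount, the unlabeled topology is always identified (Theorem 3). If they can also be scaled by a common factor, so are the probabilities. Either operation alone identifies almost every model (Theorem 4).

## 2 Background

We follow [11, 12]. The effect $e$ and its causes $C=\{c_1,\dots,c_n\}$ are binary. Each *root* of an NIN-AND tree is a single-cause event, and its probability $p_i=P(e^+\leftarrow c_i^+)\in(0,1)$ is called the *strength* of $c_i$. Each gate has at least two inputs, and is either *direct* (undermining) or *dual* (reinforcing). The last gate is the *leaf gate*. A single cause counts as a tree without gates.

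All trees in this paper are *minimal*: no gate feeds a gate of the same type. A *topology* is an unlabeled tree together with its gate types. We write $\wedge$ for a direct gate and $\vee$ for a dual gate.

A *model* $M=(T,\mathbf p)$ is a tree with a strength at each root. Two models are *isomorphic* if they differ only by a renaming of causes. A model is *rational* if all its strengths are.

Let $P(S)$ be the probability of the effect when exactly the causes in $S\subseteq C$ are active. Then $P(\emptyset)=0$ and $P(\{c_i\})=p_i$. Suppose that the leaf gate is fed by subtrees $T_1,\dots,T_d$, where $T_j$ has cause set $C_j$ of size $n_j$ and probabilities $P_j$. A subtree without an active cause is ignored. That is, for $S\ne\emptyset$,

$$P(S)=\prod_{j:\,S\cap C_j\neq\emptyset}P_j(S\cap C_j)\qquad\text{for a direct leaf gate,}\tag{1}$$

$$1-P(S)=\prod_{j:\,S\cap C_j\neq\emptyset}\bigl(1-P_j(S\cap C_j)\bigr)\qquad\text{for a dual leaf gate.}\tag{2}$$

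Two causes reinforce each other iff their closest common gate is dual [12]. Let $Rif$ be the set of reinforcing pairs, and $k(c)$ be the number of causes that reinforce $c$. *Test 1* of [12] compares two trees by $|Rif|$. *Test 2* compares them by the sorted list $\kappa$ of the numbers $k(c)$. The trees

$$(c\vee c\vee c)\wedge(c\vee(c\wedge c))\qquad\text{and}\qquad(c\vee c)\wedge((c\wedge c)\vee(c\wedge c)),$$

where each occurrence of $c$ is a different cause, are separated by neither test. Both have $\kappa=(1,1,2,2,2,2)$.

## 3 Count Profiles and Their Polynomials

The following definition states what remains of a CPT when causes are anonymous.

**Def. 1** *The **count profile** of a model with $n$ causes is $(\mu_1,\dots,\mu_n)$, where*
$$\mu_k=\binom nk^{-1}\sum_{|S|=k}P(S).$$

If each cause is active independently with probability $q$, then the effect has probability $\sum_k\binom nk\mu_kq^k(1-q)^{n-k}$. Hence, knowing the profile is equivalent to knowing the incidence of the effect as a function of $q$.

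We study the profile through two polynomials in indeterminates $r,t,x_1,\dots,x_n$. Denote $L_n=r^n+(r+t)^n$.

**Def. 2** *Polynomials $U_T$ and $V_T$ of a tree $T$ with $n$ causes are defined as follows.*

1. *If $T$ is a single cause $c_i$, then $U_T=r+x_i$ and $V_T=r+t-x_i$.*
2. *If the leaf gate is direct, then $U_T=\prod_jU_{T_j}$ and $V_T=L_n-U_T$.*
3. *If the leaf gate is dual, then $V_T=\prod_jV_{T_j}$ and $U_T=L_n-V_T$.*

*The **key polynomial** $K_T$ is $V_T$ in case 2 and $U_T$ in case 3.*

We write arguments in the order $(r,t,\mathbf x)$. Three properties follow by induction. First, $U_T+V_T=L_n$. Second, both polynomials have integer coefficients, are homogeneous of degree $n$, and are monic in $r$. Third, exchanging the two gate types and replacing each $x_i$ by $t-x_i$ exchanges $U_T$ and $V_T$. We refer to the last property as *duality*.

Proposition 1 shows that $U_T$ records the count profile.

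**Proposition 1** *For every model $(T,\mathbf p)$,*
$$U_T(r,1,\mathbf p)=r^n+\sum_{k=1}^n\binom nk\mu_k\,r^{n-k}.$$

Proof: Define
$$F=r^n+\sum_{S\ne\emptyset}P(S)\,r^{n-|S|},\qquad G=r^n+\sum_{S\ne\emptyset}(1-P(S))\,r^{n-|S|}.$$
Then $F+G=r^n+(r+1)^n$. For a single cause, $F=r+p_i$ and $G=r+1-p_i$.

Suppose that the leaf gate is direct, and let $F_j$ be the corresponding polynomial of $T_j$. A term of $\prod_jF_j$ chooses a set $S_j\subseteq C_j$ for each $j$. An empty $S_j$ contributes $r^{n_j}$, and a nonempty one contributes $P_j(S_j)r^{n_j-|S_j|}$. By (1), $\prod_jF_j=F$. For a dual leaf gate, (2) gives $\prod_jG_j=G$ in the same way.

Hence, $F$ and $G$ obey the recursion of Def. 2 with $t=1$ and $\mathbf x=\mathbf p$. The right-hand side of the proposition is $F$. $\square$

We now locate the two tests in the profile. If all strengths equal $p$, then
$$\binom n2\mu_2=\binom n2p^2+2p(1-p)\,|Rif|.$$
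Thus, Test 1 compares $\mu_2$. The next proposition shows that Test 2 compares the terms of first order in $p$.

**Proposition 2** *Let $D_T(r)$ be the coefficient of $x^1$ in $U_T(r,1,x,\dots,x)$. Then*
$$D_T(r)=\sum_{c\in C}(r+1)^{k(c)}\,r^{\,n-1-k(c)}.$$

Proof: We use induction on $n$. For a single cause, both sides are 1. At $x=0$, Def. 2 gives $U_T=r^n$ and $V_T=(r+1)^n$. The coefficient of $x^1$ in $V_T$ is $-D_T$. By the product rule,
$$D_T=\sum_jr^{\,n-n_j}D_{T_j}\quad\text{(direct leaf gate)},\qquad D_T=\sum_j(r+1)^{n-n_j}D_{T_j}\quad\text{(dual leaf gate)}.$$
A cause in $T_j$ reinforces none of the $n-n_j$ causes outside $T_j$ in the first case, and all of them in the second. The formula follows. $\square$

The polynomials $(r+1)^kr^{n-1-k}$ with $0\le k<n$ are linearly independent. Therefore, $D_T$ and $\kappa$ determine each other.

## 4 Differentiating NIN-AND Trees by Factorization

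By Def. 2, one of $U_T$ and $V_T$ factors according to the inputs of the leaf gate. To read the tree from this factorization, we must exclude accidental factors. The required condition concerns the following parts of a tree.

**Def. 3** *Let $g$ be a gate of $T$, and choose at least two of its inputs. The tree made of $g$ and the subtrees seated at the chosen inputs is a **branch** of $T$.*

Each branch is a minimal tree. A tree with $n\ge2$ is a branch of itself.

We will substitute several kinds of values into Def. 2. Let $A$ be a field, or a polynomial ring in finitely many variables over a field. Fix a value in $A$ for $t$. Give each root a *label* in $A$, to be substituted for its $x_i$. Then $U_T$ and $V_T$ belong to $A[r]$.

Proposition 3 is the basis of all our positive results. Note that it assumes no irreducibility for the competing tree $T'$.

**Proposition 3** *Let $T$ and $T'$ be trees with labels in $A$. Suppose that the key polynomial of every branch of $T$ is irreducible in $A[r]$. If $U_T=U_{T'}$, then $T$ and $T'$ are isomorphic, with gate types and labels preserved.*

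Proof: Comparing degrees in $r$ shows that the trees have the same number $n$ of causes. Hence, $V_T=V_{T'}$ as well. We use induction on $n$. For $n=1$, the label is $U_T-r$.

Let $n\ge2$. Assume that the leaf gate of $T$ is direct. The other case is obtained by exchanging $U$ and $V$ below. Since $V_T$ is irreducible, the leaf gate of $T'$ cannot be dual. Denoting its input subtrees by $T'_l$, we have
$$\prod_jU_{T_j}=\prod_lU_{T'_l}.$$

By minimality, each $T_j$ is a single cause or has a dual leaf gate. Thus, $U_{T_j}$ is either monic and linear in $r$, or the key polynomial of a branch. In both cases it is irreducible. The ring $A[r]$ has unique factorization, and all factors above are monic in $r$. Hence, the indices $j$ can be partitioned into nonempty sets $J_l$ such that $U_{T'_l}=\prod_{j\in J_l}U_{T_j}$.

Suppose that $|J_l|\ge2$ for some $l$. Let $B$ be the branch formed by the leaf gate of $T$ and the inputs in $J_l$. Then $U_B=U_{T'_l}$, and therefore $V_B=V_{T'_l}$. The tree $T'_l$ has at least two causes, so its leaf gate is dual by minimality of $T'$. This makes $V_{T'_l}$ reducible. But $V_B$ is the key polynomial of a branch of $T$, a contradiction.

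Thus, each $J_l$ is a singleton $\{j\}$, and $U_{T'_l}=U_{T_j}$. Every branch of $T_j$ is a branch of $T$. The inductive assumption makes $T'_l$ isomorphic to $T_j$, and these isomorphisms combine into one between $T'$ and $T$. $\square$

## 5 Recovering Models on Midpoint Scales

One way to assess a probability is to select one of several equal intervals and record its midpoint.

**Def. 4** *The **midpoint scale** with $m$ bins is $\left\{\frac1{2m},\frac3{2m},\dots,\frac{2m-1}{2m}\right\}$. It is **even** if $m$ is even.*

Even midpoint scales can be arbitrarily fine. What matters below is that their numerators are odd and their denominator is a multiple of 4.

**Proposition 4** *Let $t$ be an integer multiple of 4, possibly zero, and let all labels be odd integers. Then the key polynomial of every tree with $n\ge2$ causes is irreducible over $\mathbb Q$.*

Proof: Substitute $r=z-1$, and regard all polynomials as elements of $\mathbb Z[z]$. They are still monic. Since 4 divides $t$,
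$$L_n\equiv2(z-1)^n\pmod4.\tag{3}$$

For a single cause, $U\equiv V\equiv z\pmod2$, because the label is odd. By (3), $U_T\equiv V_T\pmod 2$ for every tree. One of the two is a product over the input subtrees, so induction gives
$$U_T\equiv V_T\equiv z^n\pmod2.\tag{4}$$

Now $K_T$ is $L_n$ minus a product of at least two polynomials. By (4), each of them has an even constant term. The constant term of the product is therefore a multiple of 4. By (3), the constant term of $K_T$ is congruent to 2 modulo 4.

Thus, $K_T$ is monic, its other coefficients are even, and its constant term is not a multiple of 4. It is irreducible by Eisenstein's criterion. $\square$

Combining Propositions 3 and 4 yields our first identification result.

**Theorem 1** *Let the strengths of a model $M$ lie on an even midpoint scale. Then every rational model with the same count profile is isomorphic to $M$.*

Proof: Write $p_i=u_i/(2m)$ with $u_i$ odd. For a branch $B$ with $b$ causes, homogeneity gives
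$$K_B(r,1,\mathbf p)=(2m)^{-b}\,K_B(2mr,\,2m,\,\mathbf u).$$
Since 4 divides $2m$, this is irreducible over $\mathbb Q$ by Proposition 4. By Proposition 1, models with equal profiles have equal polynomials $U$. Apply Proposition 3 with $A=\mathbb Q$, $t=1$, and the strengths as labels. $\square$

The proof suggests the following algorithm. It does not need to be told the scale.

**Algorithm 1** *RecoverModel(U)*

*Input: The polynomial of Proposition 1, formed from the exact count profile of a model on an even midpoint scale.*

```
1  n = degree of U;
2  if n = 1, return a single cause of strength U(0);
3  if U is reducible over the rationals,
4    factor U into monic irreducibles U_1, ..., U_d, with repetition;
5    return a direct gate fed by RecoverModel(U_j), j = 1, ..., d;
6  V = r^n + (r+1)^n - U;
7  factor V into monic irreducibles V_1, ..., V_d, of degrees n_1, ..., n_d;
8  return a dual gate fed by
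       RecoverModel(r^(n_j) + (r+1)^(n_j) - V_j), j = 1, ..., d;
```

Theorem 2 establishes its correctness and complexity.

**Theorem 2** *For a model with $n$ causes on an even midpoint scale with $m$ bins, RecoverModel returns an isomorphic model in time polynomial in $n$ and $\log m$.*

Proof: All key polynomials involved are irreducible, as shown for Theorem 1. If the leaf gate is direct, then $U$ is reducible and its irreducible factors are the $U_{T_j}$. If it is dual, then $U$ is irreducible and the irreducible factors of $V$ are the $V_{T_j}$. In either case, the gate type is correct and the recursive calls receive the $U_{T_j}$. Correctness follows by induction.

There are at most $2n-1$ calls, each on the polynomial of a subtree. By Proposition 1 and homogeneity,
$$(2m)^k\binom nk\mu_k\ \text{ is an integer between $0$ and }\ (2m)^k\binom nk.\tag{5}$$
The same holds for each subtree. Hence, all coefficients have $O(n\log m)$ bits. Univariate polynomials over $\mathbb Q$ can be factored in time polynomial in their degree and coefficient length [4]. $\square$

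For example, consider the profile $(\frac12,\frac12,\frac{51}{128},\frac{91}{256})$. Its polynomial $U=r^4+2r^3+3r^2+\frac{51}{32}r+\frac{91}{256}$ is irreducible, so the leaf gate is dual. Line 7 finds
$$V=\left(r+\tfrac34\right)\left(r^3+\tfrac54r^2+\tfrac{33}{16}r+\tfrac{55}{64}\right).$$
The recursive calls receive $r+\frac14$ and $(r+\frac14)(r+\frac34)^2$. Thus, three causes of strengths $\frac14,\frac34,\frac34$ undermine each other, and together they reinforce a cause of strength $\frac14$.

Taking equal strengths completes Tests 1 and 2 to a label-free test that separates all topologies.

**Corollary 1** *If all strengths equal $1/4$, different topologies have different count profiles. For each $n$, the same holds for all but finitely many common strengths $p\in(0,1)$.*

Proof: The first claim is Theorem 1 with $m=2$. The entries of a profile are polynomials in $p$. For two different topologies, some pair of corresponding entries differs at $p=1/4$, and hence agrees at only finitely many $p$. There are finitely many pairs of topologies with $n$ causes. $\square$

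## 6 Is a Count Profile Always Sufficient?

Theorem 1 restricts the strengths. Proposition 5 shows that some restriction is necessary, and that excluding a set of measure zero is not enough.

**Proposition 5** *There are two rational models with four causes that have different topologies and the same count profile. Moreover, for one of these topologies, every strength vector in a nonempty open set has the same profile as some model with the other topology.*

Proof: Write each cause as its strength. Let $M=\frac12\vee B$ and $M'=\frac35\vee B'$, where
$$B=\tfrac9{10}\wedge\left(\tfrac8{75}\vee\tfrac6{37}\right),\qquad B'=\tfrac12\wedge\tfrac{61}{150}\wedge\tfrac6{37}.$$
Then $M$ has three gates and $M'$ has two. With $t=1$, Def. 2 gives
$$U_B=\left(r+\tfrac9{10}\right)\left(r^2+\tfrac{746}{2775}r+\tfrac{698}{2775}\right),\qquad U_{B'}=\left(r+\tfrac12\right)\left(r^2+\tfrac{3157}{5550}r+\tfrac{61}{925}\right).$$
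Subtracting each from $L_3=2r^3+3r^2+3r+1$, we obtain
$$V_B=\left(r+\tfrac25\right)Q,\qquad V_{B'}=\left(r+\tfrac12\right)Q,\qquad\text{where }Q=r^2+\tfrac{7943}{5550}r+\tfrac{1789}{925}.$$
Hence, $V_M=(r+\frac12)(r+\frac25)Q=V_{M'}$, and the profiles agree.

Now change the four strengths of $M$ slightly, and let $p$ be the new value of the strength $\frac12$. Since $Q$ has no real zero, $-\frac25$ is a simple zero of $V_B$. The changed polynomial is therefore $(r+\beta)\tilde Q$, with $\beta$ near $\frac25$ and $\tilde Q$ near $Q$.

The monic cubic $L_3-(r+1-p)\tilde Q$ is near $U_{B'}$, which has three simple zeros in $(-1,0)$. So this cubic also has three zeros in $(-1,0)$. Use their negatives as the strengths in $B'$, and replace $\frac35$ by $1-\beta$. Both models then have $V=(r+1-p)(r+\beta)\tilde Q$. $\square$

When causes are named, sets of size at most two suffice to identify a model. The next proposition shows that, for anonymous causes, sets of size $\Omega(\sqrt{n/\log n})$ are needed even on the coarsest even scale.

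**Proposition 6** *If $\frac{j(j+1)}2\log_2(8n)<n-1$, then two different topologies with $n$ causes, with all strengths equal to $1/4$, agree in $\mu_1,\dots,\mu_j$.*

Proof: By (5) with $m=2$, the entry $\mu_k$ takes at most $(4n)^k+1\le(8n)^k$ values. The first $j$ entries thus take at most $(8n)^{j(j+1)/2}<2^{n-1}$ values jointly.

On the other hand, there are at least $2^{n-1}$ topologies. A topology can be joined to a new cause by either type of gate, merging adjacent gates of the same type. From the result, the choice is recovered as the type of the leaf gate, and the old topology by deleting a root input of that gate. So the number of topologies at least doubles with each cause. $\square$

The non-impeding semantics is also essential. In an ordinary AND/OR tree, an inactive cause counts as a failed one. With common strength $p$ and activation probability $q$, the effect then has probability $h(qp)$, where $h$ is the reliability polynomial of the tree. Consider
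$$(c\wedge(c\vee c))\vee(c\wedge c\wedge(c\vee c))\qquad\text{and}\qquad(c\vee c)\wedge(c\vee(c\wedge(c\vee(c\wedge c)))).$$
Both have $h(x)=x^2(2-x)(1+w+w^2)$, where $w=x(1-x)$. As ordinary trees, they have the same profile at every common strength. As NIN-AND trees, they are separated by Corollary 1.

## 7 Identification by Uniform Perturbation

To handle arbitrary real strengths, we allow the strengths to be perturbed. The perturbation treats all causes alike, so they remain anonymous.

**Def. 5** *The **setting** $(\theta,\eta)$ replaces each strength $p_i$ by $\theta p_i+\eta$. An **experiment** records the count profile at each of several settings.*

1. *A **shift experiment** uses $\theta=1$ and $n+1$ distinct values of $\eta$.*
2. *A **scaling experiment** uses $\eta=0$ and $n+1$ distinct values of $\theta$.*
3. *A **joint experiment** uses all combinations of $n+1$ values of $\theta$ and $n+1$ values of $\eta$.*

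*An experiment **identifies** $M$ if every model with the same records is isomorphic to $M$.*

The settings may be arbitrarily close to $(1,0)$. We assume that they keep the strengths of the models being compared in $(0,1)$.

The polynomial $U_T(r,1,\theta p_1+\eta,\dots,\theta p_n+\eta)$ has degree at most $n$ in each of $\theta$ and $\eta$. By Proposition 1 and interpolation, an experiment determines it as a polynomial in $r$ and in the parameters that are varied.

Theorem 3 shows that shifts reveal the topology, whatever the strengths are.

**Theorem 3** *Two models with arbitrary real strengths that have the same records in a shift experiment have the same topology.*

Proof: The records determine $U_T(r,1,p_1+\eta,\dots,p_n+\eta)$ in $\mathbb R[r,\eta]$. Since $U_T$ is homogeneous of degree $n$, the part of total degree $n$ in $(r,\eta)$ is $U_T(r,0,\eta,\dots,\eta)$. It does not depend on the strengths.

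Setting $\eta=1$, the two topologies have the same polynomial $U$ when $t=0$ and all labels are 1. By Proposition 4, all key polynomials are irreducible over $\mathbb Q$ for these values. Apply Proposition 3 with $A=\mathbb Q$. $\square$

To recover real strengths, irreducibility over $\mathbb Q$ is not enough. We obtain irreducibility over $\mathbb C$ from the polynomial $D_T$, that is, from the information used in Test 2.

**Proposition 7** *For every tree $T$ with $n\ge2$ causes, $E_T(r,x)=K_T(r,1,x,\dots,x)$ is irreducible in $\mathbb C[r,x]$.*

Proof: By duality, we may assume that the leaf gate is dual, so that $K_T=U_T$. Since $E_T$ is monic in $r$, each of its nonconstant factors has positive degree in $r$ and can be taken monic in $r$. A proper factorization over $\mathbb Q$ would thus give one of $E_T(r,1/4)$. The latter is irreducible over $\mathbb Q$, as in the proof of Theorem 1. Hence, $E_T$ is irreducible over $\mathbb Q$.

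Let $E_T=H_1\cdots H_s$ be its factorization over $\mathbb C$ into irreducibles that are monic in $r$. Because $E_T$ is irreducible over $\mathbb Q$, these factors are Galois conjugates of each other. Each therefore has degree $n/s$ in $r$. From $E_T(r,0)=r^n$, we get $H_l(r,0)=r^{n/s}$ for every $l$. By the product rule,
$$D_T(r)=r^{\,n-n/s}\sum_{l=1}^s\frac{\partial H_l}{\partial x}(r,0).$$
If $s\ge2$, then $D_T$ has no term of degree less than $n/2$.

Let $T_1$ be a smallest input subtree of the leaf gate, so that $n_1\le n/2$. A cause $c$ in $T_1$ reinforces all $n-n_1$ causes outside $T_1$. Thus,
$$n-1-k(c)\le n_1-1<n/2.$$
All summands in Proposition 2 have nonnegative coefficients, so $D_T$ has a nonzero term of degree $n-1-k(c)$. It follows that $s=1$. $\square$

This leads to the following theorem, in which competing models have arbitrary topologies and real strengths.

**Theorem 4** *Let $M=(T,\mathbf p)$ be a model with real strengths.*

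1. *Every joint experiment identifies $M$.*
2. *If $\mathbf p$ lies outside a set of Lebesgue measure zero that depends only on $T$, then every shift experiment identifies $M$, and so does every scaling experiment.*

Proof: We apply Proposition 3 with $t=1$.

For part 1, take $A=\mathbb C[\theta,\eta]$ and labels $\theta p_i+\eta$. The key polynomial of a branch $B$ is monic in $r$, and becomes $E_B(r,\eta)$ at $\theta=0$. A proper factorization of it would specialize to one of $E_B$, contrary to Proposition 7. Hence, a model with the same records is isomorphic to $M$ with labels preserved. Equal labels imply equal strengths.

For part 2, first consider scaling. Take $A=\mathbb C[\theta]$ and labels $\theta p_i$, and let $B$ be a branch with $b$ causes. Its key polynomial has total degree $b$ in $(r,\theta)$ and contains the term $r^b$. It is therefore reducible iff its homogenization, a ternary form of degree $b$, is reducible.

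The reducible complex forms of a given degree, in a given number of variables, constitute a Zariski closed set [9, Chapter I, Section 5.2]. The coefficients of our form are polynomials in $\mathbf p$. Hence, the vectors $\mathbf p\in\mathbb C^n$ for which it is reducible form an algebraic set. By Proposition 7, this set does not contain $(1,\dots,1)$.

For shifts, take $A=\mathbb C[\eta]$ and labels $p_i+\eta$. The same argument gives an algebraic set that does not contain $(0,\dots,0)$.

Since $T$ has finitely many branches, the union of all these sets lies in the zero set of a nonzero polynomial. Its real points have measure zero. For every other $\mathbf p$, Proposition 3 applies to both experiments. $\square$

## 8 Remarks

Earlier identification of NIN-AND trees [12, 13] starts from interactions between named causes. This work determines conditions under which the names can be dropped. The main contributions are as follows.

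We showed that the two label-free tests of [12] are low-order terms of the count profile. On even midpoint scales, the full profile determines topology and strengths among rational models, and both are recovered in polynomial time. For unrestricted strengths, one profile can fail on an open set. Uniform shifts then always determine the topology, and shifts together with scalings always determine the model.

All results assume binary variables, single-cause roots and exact profiles. By (5), rounding removes an error in $\mu_k$ smaller than $\frac12(2m)^{-k}\binom nk^{-1}$ when $m$ is known. This tolerance is exponentially small, and we make no claim of efficient estimation from samples. We have not settled whether profiles separate the models on a midpoint scale with an odd number of bins, or whether the exceptional set in Theorem 4 can be removed.

Distinguishing trees through irreducible polynomials is an established method, used by Gordon and McMahon [3] for rooted trees. Closest to our argument is Liu [5]. He defines a polynomial by the recursion $P(T)=y+\prod_jP(T_j)$ and applies Eisenstein's criterion. He also substitutes a prime for $y$ to obtain a univariate invariant for rooted trees without unary nodes. Proposition 4 adapts this idea. Here the polynomial is dictated by the causal model, it must also encode gate types and strengths, and the prime 2 arises from the identity $U_T+V_T=r^n+(r+t)^n$.

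Burghart [1] gives complete invariants motivated by percolation on rooted trees, and his product-rule proof of irreducibility over $\mathbb C$ is related to that of Proposition 7. Luo, Wu and Lai [6] prove a uniqueness result for Tutte polynomials of series-parallel posets in which, as in Proposition 3, irreducibility is assumed for only one of the two objects. These works do not concern causal models or their parameters.

The count profile is an analogue of the signature of a coherent system [8]. Signatures are known not to determine structure, as the last example of Section 6 illustrates. Finally, topologies of NIN-AND trees correspond to unlabeled cographs [2]. Corollary 1 therefore gives a univariate polynomial that distinguishes all cographs, whereas almost all cographs have a cospectral mate [10].
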